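\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage{tikz}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\forb}{forb}
\DeclareMathOperator{\core}{core}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dsep}{\perp_{\mathcal{G}}}
\newcommand{\ndsep}{\not\perp_{\mathcal{G}}}

\begin{document}

\title{A note on efficient adjustment sets under an arbitrary budget in causal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
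\maketitle

\begin{abstract}
We consider estimating an interventional mean by covariate adjustment in a non-parametric causal graphical model, where some variables may be hidden and each observable covariate has a positive cost. Smucler and Rotnitzky (2022) proved that among the adjustment sets of minimum cost there is one with uniformly smallest asymptotic variance. They also showed that a larger budget need not admit such an optimal set. We treat every budget, allowing all observable adjustment sets within it to compete, minimal or not. We give a polynomial time algorithm, based on maximum flows, that returns an optimal set whenever there is one, and always returns a set on which no affordable set improves uniformly. We give a necessary and sufficient graphical condition for an optimal set to exist. We also show that, with $n$ candidate covariates, a single list of at most $n+1$ sets contains an optimal set for every budget that admits one. The list is computable in polynomial time and the bound $n+1$ is sharp. Finally, checking optimality is harder than finding the optimum: our condition takes time $(\#V)^{t+O(1)}$ to check for a set with $t$ non-ancestral covariates, and the linear growth of the exponent cannot be avoided under the Exponential Time Hypothesis.
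\end{abstract}

\section{Introduction}

This paper concerns the use of a causal graph to decide which covariates to measure in an observational study. The target is the mean outcome under a point exposure treatment rule, which may depend on covariates. An adjustment set is a set of covariates that identifies this mean through the g-formula \citep{robins}. A graph usually has many adjustment sets. They differ in what they cost to measure and in the precision of the estimators they yield. We ask which one should be used by an investigator who can spend at most $B$ per subject.

The adjustment sets of a graph are characterized in \cite{shpitser} and \cite{zander}. When all variables are observable, one of them has the smallest asymptotic variance at every law. This was proved by \cite{henckel} for linear models and by \cite{rs20} for non-parametric models. With hidden variables such a globally optimal set may fail to exist. \cite{ssr} gave sufficient conditions for its existence, allowing individualized rules, and \cite{runge} gave necessary and sufficient conditions for an information criterion. Recently \cite{kim} proved that Runge's conditions also characterize global optimality for the non-parametric variance. They showed that Runge's set is the smallest globally optimal set if there is any, and that deciding existence is coNP-complete. These results place no limit on the cost of the set.

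\cite{sr22} combined costs with efficiency. Their main theorem states that among the adjustment sets of minimum cost there is an optimal one, $O_c$, which can be read off a maximum flow. This solves the budget problem when $B$ is the least feasible budget. For larger budgets they gave an example in which no optimal set exists, but no way of recognizing the budgets that admit one, or of finding it. \cite{kenig} developed algorithms that enumerate valid and minimal adjustment sets up to a given cost, ordered by their proximity to the outcome. The number of sets within a budget can be exponential, however, and the best of them need not be minimal, nor consist of ancestors of the treatment and the outcome.

We extend the theorem of \cite{sr22} to all budgets. Theorem \ref{theo:main} gives a polynomial time algorithm that finds the smallest optimal set within the budget whenever an optimal set exists, and an admissible set otherwise. The number of arithmetic operations is bounded independently of the budget and the costs. Theorem \ref{theo:criterion} determines exactly the budgets at which a given set is optimal, and hence decides existence. Theorem \ref{theo:hard} shows that the running time of this test is essentially the best possible. Theorem \ref{theo:all} treats all budgets at once: with $n$ candidate covariates, at most $n+1$ sets are ever needed, and they can be listed in polynomial time. For a single treatment, the problems solved by \cite{sr22} and by \cite{kim} are the two ends of the range of budgets. Our contribution is the range between them.

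The flow networks we use are variants of the one in \cite{sr22}. Moving a separator towards one terminal, by forbidding one of its vertices and recomputing a min-cut, is a device from the theory of important separators; see \cite{marx} and Chapter 8 of \cite{cygan}. The additional difficulty here is that the relevant undirected graph changes with the adjustment set. Adding a covariate can open a collider, and a covariate that was discarded earlier can then become useful again.

Sections \ref{sec:back} and \ref{sec:causal} fix the notation and the model. Section \ref{sec:charact} introduces the undirected graphs we work with, and Section \ref{sec:nonparam} relates them to asymptotic variances. Section \ref{sec:main} states the main results and gives examples. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Undirected graphs}

Graphs are finite, paths have distinct vertices, and $\subset$ allows equality. We say that $Z$ \emph{separates} $S_1$ from $S_2$ in an undirected graph $\HH$ if every path of $\HH$ from $S_1$ to $S_2$ has a vertex in $Z$. End vertices count, so $Z$ may intersect $S_2$. The set $Z$ may also have elements that are not vertices of $\HH$. A path \emph{avoids} $Z$ if it has no vertex in $Z$.

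\subsection{Directed graphs}

Let $\G$ be a directed acyclic graph with vertex set $V$. We write $\pa_\G$, $\an_\G$ and $\de_\G$ for parents, ancestors and descendants, counting a vertex among its own ancestors and descendants. The subgraph induced by $S$ is $\G_S$. The moral graph $\G^m$ is the undirected graph in which two vertices are adjacent when they are adjacent in $\G$ or have a common child in $\G$.

For disjoint sets, $S_1\dsep S_2\mid S_3$ denotes d-separation. We use the following standard facts.
\begin{itemize}
\item \emph{Moralization} \citep[Proposition 3.25]{lauritzen}: $S_1\dsep S_2\mid S_3$ if and only if $S_3$ separates $S_1$ from $S_2$ in $\{\G_{\an_\G(S_1\cup S_2\cup S_3)}\}^m$.
\item \emph{Composition}: $S_1\dsep S_2\mid S_3$ if and only if $S_1\dsep W\mid S_3$ for every $W\in S_2$.
\item \emph{Weak union}: $S_1\dsep S_2\cup S_4\mid S_3$ implies $S_1\dsep S_2\mid S_3\cup S_4$.
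\end{itemize}

Given vertices $A$ and $Y$, let $\cn(A,Y,\G)$ consist of the vertices other than $A$ on directed paths from $A$ to $Y$, and put $\forb(A,Y,\G)=\de_\G\{\cn(A,Y,\G)\}\cup\{A\}$. Deleting the edges from $A$ into $\cn(A,Y,\G)$ gives the proper back-door graph $\G^{pbd}$.

\subsection{Flow networks}

A flow network is a directed graph with a source, a sink and edge capacities in $[0,\infty]$. A cut is a vertex set that includes the source and excludes the sink. Its capacity is the total capacity of the edges that leave it. In a network with $v$ vertices, a maximum flow and a cut of least capacity, or min-cut, can be computed with $O(v^3)$ arithmetic operations \citep{goldberg}. For this purpose $\infty$ can be replaced by any number larger than the sum of the finite capacities.

\section{Causal graphical models}\label{sec:causal}

Our setting is that of \cite{sr22}. The vertices of $\G$ are random variables. Their law $P$ belongs to the Bayesian Network $\mathcal{M}(\G)$, so that its density is the product of the factors $f\{w\mid\pa_\G(w)\}$. The treatment is $A$ and the outcome is $Y\in\de_\G(A)$. A treatment rule is a conditional law $\pi(A\mid L)$, where $L$ is a fixed set of non-descendants of $A$. The interventional mean $\chi_\pi(P;\G)$ is the mean of $Y$ after the factor of $A$ has been replaced by $\pi$. Only the variables in a set $N\supset\{A,Y\}\cup L$ are observable.

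The treatment has a fixed finite range with at least two values. The model is non-parametric and, as in \cite{kim}, it does not restrict the ranges of the other variables. So that the variances below are finite, we consider laws under which $E_P(Y^2)<\infty$ and the treatment probabilities, given $\pa_\G(A)$ or given any adjustment set, are bounded away from zero. The laws we construct all have finite support.

\section{Affordable adjustment sets and their graphical characterization}\label{sec:charact}

An $L-N$ adjustment set, or \emph{adjustment set} for short, is a set $Z$ with $L\subset Z\subset N\setminus\{A,Y\}$ such that, for all $\pi$ and $P$, the g-formula adjusting for $Z$ gives the law of $Y$ under the rule $\pi$. It is minimal if no proper subset is an adjustment set. We assume that an adjustment set exists. Put
$$
N^*=N\setminus\forb(A,Y,\G),\qquad n=\#N^*,
$$
and call $Z$ \emph{eligible} if $L\subset Z\subset N^*$. By the adjustment criterion \citep{shpitser,zander}, extended to individualized rules in Proposition 1 of \cite{ssr}, the adjustment sets are exactly the eligible sets that d-separate $A$ and $Y$ in $\G^{pbd}$.

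Each $W\in N^*$ has a cost $c(W)>0$, and $c(Z)=\sum_{W\in Z}c(W)$. A \emph{budget} is a real number $B$ no smaller than the minimum cost of an adjustment set. Given $B$, we call $Z$ \emph{affordable} if $c(Z)\leq B$.

\subsection{Adjustment sets and undirected graphs}

Minimum cost adjustment sets are all separators in one undirected graph. For general adjustment sets we need a family of graphs. For $T\subset N^*$ let
$$
\An(T)=\an_\G(\{A,Y\}\cup L\cup T),\qquad \HH(T)=\big(\G^{pbd}_{\An(T)}\big)^m .
$$
The graph $\HH(\emptyset)$ is the graph $\HH^0$ of \cite{sr22}. If $T'\subset\An(T)$, then $\HH(T')$ is a subgraph of $\HH(T)$. For eligible $Z$, let $R(Z)$ be the set of vertices joined to $Y$ by a path of $\HH(Z)$ that avoids $Z$, and let
$$
Q(Z)=Z\cup\{X\in N^*\setminus Z: A\dsep X\mid Z\}.
$$

\begin{lemma}\label{lem:valid}
Let $Z$ and $O$ be eligible and let $T\subset N^*$.
\begin{enumerate}
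\item $Z$ is an adjustment set if and only if it separates $A$ from $Y$ in $\HH(Z)$.
\item If $Z$ separates $A$ from $Y$ in $\HH(T)$, then $Z\cap\An(T)$ is an adjustment set.
\item If $Z$ is an adjustment set and $Z\subset O\subset Q(Z)$, then $Z$ separates $A$ from $O\cup\{Y\}$ in $\HH(O)$. In particular, $O$ is an adjustment set.
\item If $Z\subset O$ and $Z$ separates $A$ from $O$ in $\HH(O)$, then $O\subset Q(Z)$.
\end{enumerate}
\end{lemma}

By the first two parts, a minimal adjustment set $M$ satisfies $M\subset\An(\emptyset)$ and $\HH(M)=\HH(\emptyset)$. A minimal adjustment set inside a given adjustment set is found by deleting vertices outside $L$ for as long as the remainder separates $A$ from $Y$ in $\HH(\emptyset)$.

The following relation expresses that $O$ retains whatever information $Z$ may have about the outcome.

\begin{definition}
Let $Z$ and $O$ be eligible. We say that $O$ \emph{screens} $Z$, or is a \emph{screen} of $Z$, if $O$ separates $Y$ from $Z$ in $\HH(Z)$. A screen of $Z$ is minimal if no proper subset of it is a screen of $Z$.
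\end{definition}

Every eligible superset of $Z$ screens $Z$, and every screen contains a minimal one.

\begin{lemma}\label{lem:screen}
Let $Z$, $O$ and $O'$ be eligible.
\begin{enumerate}
\item If $O'$ screens $O$ and $O$ screens $Z$, then $O'$ screens $Z$.
\item If $O$ and $Z$ screen each other, then $O\cap Z$ screens $Z$.
\item If $Z$ is an adjustment set and $O$ is a minimal screen of $Z$, then $O$ is an adjustment set, $O\subset Z\cup R(Z)$, $R(O)\subset R(Z)$ and $O\subset Q(Z)$.
\item If $O$ is an adjustment set, then $O$ screens $O\cup Z$ if and only if $Y\dsep Z\setminus O\mid O\cup\{A\}$.
\end{enumerate}
\end{lemma}

\section{Non-parametric estimation of the g-functional}\label{sec:nonparam}

For an adjustment set $Z$ write $b(A,Z;P)=E_P(Y\mid A,Z)$. Regular and asymptotically linear non-parametric estimators that adjust for $Z$ have influence function
$$
\psi_{P,\pi}(Z;\G)=\frac{\pi(A\mid L)}{f(A\mid Z)}\{Y-b(A,Z;P)\}+\sum_a\pi(a\mid L)\,b(a,Z;P)-\chi_\pi(P;\G);
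$$
see Section 5 of \cite{sr22}. Their asymptotic variance is $\sigma^2_{\pi,Z}(P)=var_P\{\psi_{P,\pi}(Z;\G)\}$.

\subsection{Efficiency comparison of affordable adjustment sets}

We write $O\preceq_L Z$ if $\sigma^2_{\pi,O}(P)\leq\sigma^2_{\pi,Z}(P)$ for all $\pi$ and $P$.

\begin{definition}
An affordable adjustment set $O$ is \emph{$B$-optimal} if $O\preceq_L Z$ for every affordable adjustment set $Z$. It is \emph{$B$-admissible} if $O\preceq_L Z$ for every affordable adjustment set $Z$ such that $Z\preceq_L O$.
\end{definition}

In these terms, Theorem 1 of \cite{sr22} says that their minimum cost adjustment set $O_c$, which takes one maximum flow to compute, is $B$-optimal for $B=c(O_c)$.

We use two comparisons due to \citet[Lemmas 1 and 2]{ssr}. For adjustment sets $Z\subset O$,
\begin{align}
A\dsep O\setminus Z\mid Z\quad&\Longrightarrow\quad O\preceq_L Z,\label{eq:add}\\
Y\dsep O\setminus Z\mid Z\cup\{A\}\quad&\Longrightarrow\quad Z\preceq_L O.\label{eq:delete}
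\end{align}
To show that a search has missed no better set, we also need necessary conditions.

\begin{proposition}\label{prop:compare}
Let $O$ and $Z$ be adjustment sets.
\begin{enumerate}
\item If $O$ is a minimal screen of $Z$, then $O\preceq_L Z$.
\item If $O\preceq_L Z$, then $O$ screens $Z$.
\item If $Z\subset O$, then $O\preceq_L Z$ if and only if $O\subset Q(Z)$.
\end{enumerate}
\end{proposition}

Parts 2 and 3 rest on two kinds of laws. In the first, information about the outcome that $O$ omits is decisive. In the second, no covariate predicts the outcome. \citet[Lemmas 13 and 14]{kim} use laws of both kinds to study global optimality, and the argument for part 3 is theirs. We include proofs of the versions we need.

\section{Optimal affordable adjustment sets and network flows}\label{sec:main}

Our basic operation is to find a cheapest screen of $Z$ among the subsets of a given eligible set $K$. We split vertices as in \cite{even} and \cite{sr22}, but attach the sink to $Z$ instead of the treatment.

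\begin{definition}
For eligible $Z$ and $K$, the network $\mathcal{D}(Z,K)$ has an edge $W'\to W''$ for each vertex $W\notin L$ of $\HH(Z)$. This edge has capacity $c(W)$ if $W\in K$ and infinite capacity otherwise. Each edge $U-W$ of $\HH(Z)$ with $U,W\notin L$ gives edges $U''\to W'$ and $W''\to U'$ of infinite capacity. The source is $Y''$. The sink is a new vertex, which receives an edge of infinite capacity from $W''$ for each $W\in Z\setminus L$.
\end{definition}

\begin{proposition}\label{prop:flow}
$K$ contains a screen of $Z$ if and only if $\mathcal{D}(Z,K)$ has a cut of finite capacity. In that case, for any min-cut $S$, the set $L\cup\{W:W'\in S,\ W''\notin S\}$ is a cheapest screen of $Z$ in $K$. Every cheapest screen of $Z$ in $K$ is a minimal screen of $Z$.
\end{proposition}

\subsection{A fixed budget}

Algorithm \ref{algo:one} improves an adjustment set by two moves. It either replaces the set by a screen that omits one of its members, or adds one covariate. A covariate is added only when no replacement is affordable. At that point every member of the set is known to belong to all affordable improvements, and this is what bounds the number of moves. The set $F$ records the covariates known to have this property.

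\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwFor{Loop}{loop}{}{}
\Input{a budget $B$ and an affordable adjustment set $Z_0$, for instance $O_c$}
$Z\leftarrow Z_0$, \ $F\leftarrow L$\;
\Loop{}{
 \While{$Z\neq F$}{
  choose $X\in Z\setminus F$\;
  \eIf{$N^*\setminus\{X\}$ contains an affordable screen of $Z$}
  {replace $Z$ by a cheapest screen of $Z$ in $N^*\setminus\{X\}$\;}
  {$F\leftarrow F\cup\{X\}$\;}
 }
 \eIf{some $X\in Q(Z)\setminus Z$ has $c(Z)+c(X)\leq B$ and $Y\ndsep X\mid Z\cup\{A\}$}
 {$Z\leftarrow Z\cup\{X\}$ for one such $X$\;}
 {\Return{$Z$}\;}
}
\caption{Computation of $O_B$}\label{algo:one}
\end{algorithm}

\begin{theorem}\label{theo:main}
For every budget $B$, Algorithm \ref{algo:one} stops after at most $n(n+2)$ maximum flow computations and $O\{(\#V)^5\}$ arithmetic operations. Its output $O_B$ has the following properties.
\begin{enumerate}
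\item $O_B$ is an affordable adjustment set and $O_B\preceq_L Z_0$.
\item $O_B$ is $B$-admissible, and it is contained in every affordable adjustment set $O$ such that $O\preceq_L O_B$.
\item If a $B$-optimal set exists, then $O_B$ is $B$-optimal. The $B$-optimal sets are then exactly the affordable sets $O$ with $O_B\subset O\subset Q(O_B)$.
\end{enumerate}
\end{theorem}

When an optimum exists, $O_B$ is therefore the unique cheapest one, and it depends neither on $Z_0$ nor on the choices made by the algorithm. When there is none, taking $Z_0=O_c$ gives a $B$-admissible set that is at least as efficient as every minimum cost adjustment set.

An investigator who will only use minimal adjustment sets can stop early.

\begin{proposition}\label{prop:minimal}
Start Algorithm \ref{algo:one} at $O_c$, and let $Z$ be the set reached when the while loop first ends, after at most $2n$ maximum flow computations. Then $Z$ is a minimal adjustment set, and no other affordable minimal adjustment set $O$ satisfies $O\preceq_L Z$. Hence, if some set is optimal among the affordable minimal adjustment sets, that set is $Z$.
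\end{proposition}

\subsection{Existence of an optimal set}

By Theorem \ref{theo:main}, deciding existence amounts to testing one set. For an adjustment set $O$, let $\core(O)$ be the intersection of the adjustment sets contained in $O$. By Lemma \ref{lem:valid}, it consists of $L$ and those $W\in O$ for which $O\setminus\{W\}$ does not separate $A$ from $Y$ in $\HH(\emptyset)$.

For $T\subset N^*$, let $\kappa(T)$ be the least cost of an adjustment set containing $T$, with $\min\emptyset=\infty$. By Lemma \ref{lem:valid} again, $\kappa(T)$ equals $c(T\cup L)$ plus the least cost of a subset of $N^*$ that separates $A$ from $Y$ once $T\cup L$ is deleted from $\HH(T)$. One maximum flow computes it. Finally, let $t(O)=\#\{O\setminus\An(\emptyset)\}$ be the number of non-ancestral covariates in $O$, and put
$$
\beta(O)=\min\big\{\kappa(T):\ T\subset N^*,\ \#T\leq t(O)+1,\ O\text{ does not separate }Y\text{ from }T\text{ in }\HH(T)\big\}.
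$$

\begin{theorem}\label{theo:criterion}
An adjustment set $O$ is $B$-optimal if and only if
$$
\text{\rm(a)}\quad O\subset Q\{\core(O)\}\qquad\text{and}\qquad\text{\rm(b)}\quad c(O)\leq B<\beta(O).
$$
These conditions can be checked with $(\#V)^{t(O)+O(1)}$ operations. A $B$-optimal set exists if and only if $O_B$ satisfies them.
\end{theorem}

Conditions (a) and (b) play the roles that Conditions II and I of \cite{runge} and \cite{kim}, respectively, play when there is no budget. Since $O_c$ is minimal, $\core(O_c)=O_c$ and $t(O_c)=0$. We thus obtain the exact range of budgets over which the conclusion of \cite{sr22} holds.

\begin{corollary}
$O_c$ is $B$-optimal if and only if $c(O_c)\leq B<\beta(O_c)$, and $\beta(O_c)$ takes at most $n$ maximum flows to compute. If $N^*\subset\An(\emptyset)$, the existence of a $B$-optimal set can be decided in polynomial time for every $B$.
\end{corollary}

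In general the dependence on $t(O)$ cannot be removed. In the next statement the costs and the budget are rational.

\begin{theorem}\label{theo:hard}
Deciding whether a $B$-optimal set exists is coNP-complete. Under the Exponential Time Hypothesis, there is no computable function $g$ for which the $B$-optimality of a given adjustment set $O$ can be decided in time $g(t)(\#V)^{o(t)}$, where $t=t(O)$. Both statements hold even if $L=\emptyset$, $N=V$, and the costs are integers bounded by a polynomial in $\#V$.
\end{theorem}

The coNP-hardness can also be deduced from Theorem 5 of \cite{kim}, by giving each hidden variable a cost above the budget. The new part of Theorem \ref{theo:hard} is the bound on the exponent, which matches Theorem \ref{theo:criterion} up to a constant factor.

\subsection{All budgets at once}

The budget is often not fixed when a study is planned. Running Algorithm \ref{algo:one} at each of the possibly $2^n$ costs of adjustment sets is not practical. Moreover, the optimal sets are not nested, and a covariate can leave and later return as $B$ grows (Section \ref{sec:examples}). Nevertheless there are few of them.

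Algorithm \ref{algo:all} maintains a decreasing set $K$ and an increasing set $U$. Every smallest optimal set that has not yet been listed is contained in $K$ and screens $U$. The set $K$ is shared by the main loop and the function \textsc{Reduce}, and ``halt'' ends the whole algorithm.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwFor{Loop}{loop}{}{}
\SetKwProg{Fn}{function}{}{}
$K\leftarrow N^*$, \ $U\leftarrow\emptyset$, \ $C\leftarrow O_c$\;
\Loop{}{
 $U\leftarrow U\cup\textsc{Reduce}(C)$\;
 $Z\leftarrow\textsc{Reduce}(U)$, and append $Z$ to the list\;
 form the following candidates:\;
 \quad (i) for each $X\in Z\setminus L$, a cheapest screen of $Z$ in $K\setminus\{X\}$, if there is one\;
 \quad (ii) for each $X\in K\setminus Z$ with $Y\ndsep X\mid Z\cup\{A\}$, the set $Z\cup\{X\}$\;
 let $C$ be a cheapest candidate, or halt if there is none\;
}
\BlankLine
\Fn{\textnormal{\textsc{Reduce}}$(S)$}{
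 \Repeat{$S^*\subset K$}{
  let $S^*$ be a cheapest screen of $S$ in $K$, or halt if there is none\;
  let $M$ be a minimal adjustment set contained in $S^*$\;
  $K\leftarrow K\cap Q(M)$\;
 }
 \Return{$S^*$}\;
}
\caption{A list that serves every budget}\label{algo:all}
\end{algorithm}

\begin{theorem}\label{theo:all}
Algorithm \ref{algo:all} uses $O(n^2)$ maximum flow computations and polynomially many other operations, and lists at most $n+1$ adjustment sets. For every budget $B$ at which a $B$-optimal set exists, $O_B$ is the last affordable set on the list.
\end{theorem}

By Theorem \ref{theo:criterion}, the budgets that admit an optimal set therefore form a union of at most $n+1$ intervals. These are the intervals $[c(Z),\beta(Z))$ for the listed sets $Z$ that satisfy (a).

\subsection{Examples}\label{sec:examples}

In all three examples $L=\emptyset$.

\begin{figure}[ht]
\centering
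\begin{tikzpicture}[>=stealth,thick,v/.style={circle,draw,inner sep=1pt,minimum size=9mm}]
\node[v] (a) at (0,0) {$A$};
\node[v] (y) at (4,0) {$Y$};
\node[v] (w1) at (0,2.6) {$W_1$};
\node[v] (w2) at (2,1.3) {$W_2$};
\node[v] (w3) at (2,2.6) {$W_3$};
\node[v,dashed] (u) at (4,2.6) {$U$};
\foreach \p/\q in {a/y,w1/a,w1/w2,w2/y,w1/w3,u/w3,u/y} \draw[->] (\p)--(\q);
\node at (2,-0.9) {(a)};
\begin{scope}[xshift=7.5cm]
\node[v] (ab) at (0,0) {$A$};
\node[v] (yb) at (4,0) {$Y$};
\node[v] (x1) at (0,2.6) {$W_1$};
\node[v] (x2) at (2,1.3) {$W_2$};
\node[v] (x3) at (2,2.6) {$W_3$};
\node[v,dashed] (ub) at (4,2.6) {$U$};
\foreach \p/\q in {ab/yb,x2/x1,x2/yb,x1/x3,ub/x3,ub/yb} \draw[->] (\p)--(\q);
\node at (2,-0.9) {(b)};
\end{scope}
\end{tikzpicture}
\caption{Two graphs with $U$ hidden. The costs of $W_1,W_2,W_3$ are $1,3,1$ in (a) and $1,2,4$ in (b).}\label{fig:ex}
\end{figure}

In Figure \ref{fig:ex}(a) the adjustment sets are $\{W_2\}$ and the eligible sets containing $W_1$. Here $O_c=\{W_1\}$ and $\beta(O_c)=\kappa(\{W_3\})=2$. The set $O=\{W_1,W_3\}$ has core $\{W_1\}$, satisfies condition (a), and has $\beta(O)=\kappa(\{W_2\})=3$. It is therefore optimal exactly for $2\leq B<3$. For $B\geq3$ an optimal set would have to screen both $O$ and $\{W_2\}$. Because of the paths $Y-U-W_1$, $Y-U-W_3$ and $Y-W_2$, it would equal $\{W_1,W_2,W_3\}$. That set has an empty core and violates condition (a). So this graph has no globally optimal set, yet at intermediate budgets it has an optimal set, which is neither minimal nor contained in $\An(\emptyset)$.

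In Figure \ref{fig:ex}(b) every eligible set is an adjustment set and satisfies condition (a). The smallest optimal set is $\emptyset$ on $[0,1)$, $\{W_1\}$ on $[1,2)$, $\{W_2\}$ on $[2,4)$ and $\{W_1,W_2,W_3\}$ on $[7,\infty)$. There is none on $[4,7)$. The proxy $W_1$ is dropped when $W_2$ becomes affordable, and it returns together with the collider $W_3$.

Finally, let the edges of $\G$ be $A\to Y$ and $W_i\to Y$ for $i=1,\dots,n$, with $N=V$ and $c(W_i)=3^i$. For $j=0,\dots,n$, the set $\{W_1,\dots,W_j\}$ is the only optimal set when the budget equals its cost. Hence the bound $n+1$ in Theorem \ref{theo:all} is attained.

\section{Appendix}

We first establish the graphical lemmas and the variance comparisons, and then prove the results of Section \ref{sec:main}.

\begin{proof}[Proof of Lemma \ref{lem:valid}]
A set that contains $A$ has the same ancestors in $\G$ and in $\G^{pbd}$, because a directed path can be stopped when it reaches $A$. Part 1 thus follows from the adjustment criterion and moralization. Part 2 follows from part 1, since $Z\cap\An(T)$ is eligible and $\HH\{Z\cap\An(T)\}$ is a subgraph of $\HH(T)$.

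For part 3, recall that deleting edges preserves d-separation. By composition, $Z$ d-separates $A$ from $(O\setminus Z)\cup\{Y\}$ in $\G^{pbd}$. Now apply moralization.

For part 4, let $S=\an_\G(\{A\}\cup O)$. Since $\G$ is acyclic and $O\subset N^*$, the set $S$ does not meet $\cn(A,Y,\G)$. So $\G_S$ is a subgraph of $\G^{pbd}$, and $(\G_S)^m$ is a subgraph of $\HH(O)$. Moralization gives $A\dsep O\setminus Z\mid Z$.
\end{proof}

The next lemma lets us pass from one of the graphs $\HH(T)$ to another.

\begin{lemma}\label{lem:reroute}
Let $Z\subset N^*$, and let $\delta$ be a path of $\HH(Z)$ that starts at $W_0\in\{A,Y\}$.
\begin{enumerate}
\item Let $T\subset N^*$ and suppose that $\delta$ is not a path of $\HH(T)$. Then for some $X\in Z$ there is a path from $W_0$ to $X$, lying in both $\HH(Z)$ and $\HH(T\cup\{X\})$, that consists of a proper initial segment of $\delta$ followed by vertices outside $\An(T)$.
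\item Let $O\subset N^*$ separate $W_0$ from $Z$ in $\HH(Z)$. If no vertex of $\delta$, except possibly the last, belongs to $O$, then $\delta$ is a path of $\HH(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U-W$ be the first edge of $\delta$ that is not in $\HH(T)$, with $U$ preceding $W$. Then $U\in\An(T)$. If $W$ were a parent of $U$ in $\G^{pbd}$, the edge would be in $\HH(T)$. So in $\G^{pbd}$ the vertex $U$ has a child $C\in\An(Z)$ that is either $W$ or a child of $W$. We have $C\notin\An(T)$, as otherwise the edge would again be in $\HH(T)$. In particular $C\notin\An(\emptyset)$, so there is a directed path from $C$ to some $X\in Z$. No vertex of this path is in $\An(T)$. Hence it does not visit $A$, it lies in $\G^{pbd}$, and it is disjoint from the segment of $\delta$ that ends at $U$. Appending it to that segment proves part 1.

If part 2 failed, part 1 with $T=O$ would give a path of $\HH(Z)$ from $W_0$ to $Z$ that avoids $O$.
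\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Suppose that $O$ screens $Z$. Take a path of $\HH(Z)$ from $Y$ to $Z$, stopped at its first vertex in $Z$, and let $W$ be its first vertex in $O$. By Lemma \ref{lem:reroute}(2), the segment from $Y$ to $W$ is a path of $\HH(O)$. If $O'$ screens $O$, this segment meets $O'$, which proves part 1. If $Z$ screens $O$, the segment meets $Z$, so $W$ is the last vertex of the path and $W\in O\cap Z$. This proves part 2.

We turn to part 3. A path of $\HH(Z)$ from $Y$ stays in $R(Z)$ until it first meets $Z$. So $O\cap\{Z\cup R(Z)\}$ screens $Z$, and minimality gives $O\subset Z\cup R(Z)\subset\An(Z)$. Every path of $\HH(Z)$ from $Y$ to $A$ meets $Z$, and hence meets $O$. By Lemma \ref{lem:valid}(2), $O$ is an adjustment set. A path of $\HH(O)$ from $Y$ that avoids $O$ lies in $\HH(Z)$ and must avoid $Z$, so $R(O)\subset R(Z)$. Since $A\notin R(Z)$, the set $Z$ separates $A$ from $O\cup Z$ in $\HH(Z)=\HH(O\cup Z)$. Lemma \ref{lem:valid}(4) gives $O\subset Q(Z)$.

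For part 4, note that $\HH(O\cup Z)$ and $(\G_{\An(O\cup Z)})^m$ differ only in edges incident to $A$. By moralization, the d-separation holds if and only if $O\cup\{A\}$ separates $Y$ from $O\cup Z$ in $\HH(O\cup Z)$. This is certainly so if $O$ screens $O\cup Z$. Conversely, assume the d-separation, and suppose that a path of $\HH(O\cup Z)$ from $Y$ to $O\cup Z$ avoids $O$. It must visit $A$. Its segment from $Y$ to $A$ is not a path of $\HH(O)$, because $O$ is an adjustment set. Applying Lemma \ref{lem:reroute}(1) to this segment, with $T=O$, gives a path of $\HH(O\cup Z)$ from $Y$ to $O\cup Z$ that avoids $O\cup\{A\}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
\emph{Part 1.} By Lemmas \ref{lem:screen}(3) and \ref{lem:valid}(3), $O\cup Z$ is an adjustment set contained in $Q(Z)$. Hence $O\cup Z\preceq_L Z$ by \eqref{eq:add}. Since $\HH(O\cup Z)=\HH(Z)$, the set $O$ screens $O\cup Z$. Lemma \ref{lem:screen}(4) and \eqref{eq:delete} give $O\preceq_L O\cup Z$.

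\emph{Part 2.} Suppose that $O$ does not screen $Z$. We construct a law under which $Y$ is a function of $Z$ but is independent of $O$. Write $\G'=\G^{pbd}_{\An(Z)}$. Let $Y=W_0,W_1,\dots,W_m$ be a shortest path of $\HH(Z)$ from $Y$ to $Z$ that avoids $O$. It has no chords, $W_m\in Z$, and its other vertices are in $R(Z)$. In particular it does not visit $A$.

Let $J$ be the set of $j\in\{1,\dots,m\}$ such that $W_{j-1}$ and $W_j$ are not adjacent in $\G'$. For $j\in J$ choose a common child $C_j$ of these two vertices in $\G'$. No three vertices of a chordless path are pairwise adjacent. Therefore no $C_j$ is on the path, and no $W_i$ has two parents in $\G'$ on the path. Removing the edges indexed by $J$ cuts the path into $\#J+1$ segments. The edges of a segment are edges of $\G'$ with distinct heads, so they all point away from one vertex of the segment, which we call its root. The vertex $Y$ has no child in $\G'$, since $\G$ is acyclic and $Z$ contains no descendant of $Y$. Hence $1\notin J$ and $W_1\to Y$.

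For $j\in J$ choose a directed path $\rho_j$ from $C_j$ to $Z\cup\{A,Y\}$, stopped at its first vertex in this set. It may have length zero, and it lies in $\G'$. It cannot end at $A$, because $W_{j-1}\in R(Z)$ would then imply $A\in R(Z)$. Let $J_Y$ and $J_Z$ be the sets of $j$ for which $\rho_j$ ends at $Y$ and in $Z$, respectively.

Draw an independent fair bit at each root, and let $s_i$ be the bit of the segment containing $W_i$. For $j\in J$ put $d_j=s_{j-1}\oplus s_j$, where $\oplus$ is addition modulo 2. Then $s_0$ and the $d_j$ are independent fair bits. Set
$$
Y=s_0\oplus\bigoplus_{j\in J_Y}d_j=s_m\oplus\bigoplus_{j\in J_Z}d_j .
$$
The value of a vertex $W\notin\{A,Y\}$ is a list, coded as a number. The list holds $s_i$ if $W=W_i$, and it holds $d_j$ for each $j$ such that $W$ is on $\rho_j$. A vertex with an empty list is constant. Let $A$ be uniform on its range and independent of all other variables.

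Each variable is a function of its parents and of its own independent noise. Indeed, the $s_i$ are copied along the segments, $d_j$ is computed at $C_j$ and copied along $\rho_j$, and $Y$ obtains its summands from its parents. So the resulting law $P$ is in $\mathcal{M}(\G)$.

Since $O$ contains no $W_i$, it is a function of the $d_j$. By the first expression for $Y$, the outcome is a fair bit independent of $(A,O)$. By the second, it is a function of $Z$. Let $\pi$ be the rule that sets $A=a$, and let $p=P(A=a)<1$. Then $\psi_{P,\pi}(Z;\G)=Y-1/2$ and $\psi_{P,\pi}(O;\G)=I(A=a)(Y-1/2)/p$. Thus
$$
\sigma^2_{\pi,Z}(P)=\frac14<\frac1{4p}=\sigma^2_{\pi,O}(P),
$$
and $O\preceq_L Z$ fails.

\emph{Part 3.} If $O\subset Q(Z)$, apply \eqref{eq:add}. Otherwise $A\ndsep O\setminus Z\mid Z$. The same d-connection holds in $\G_S$, where $S=\an_\G(\{A\}\cup O)$, and $Y\notin S$. \cite{meek} showed that, for any finite ranges with at least two values each, Lebesgue almost every choice of conditional probability tables gives a law whose only conditional independences are the d-separations. So there is a strictly positive law in $\mathcal{M}(\G_S)$, with finite ranges, under which $f(a\mid O)$ is not a function of $Z$ for some $a$. Extend it to $V$ by making the variables outside $S$ independent fair bits. Since $f(a\mid Z)=E_P\{f(a\mid O)\mid Z\}$, the strict form of Jensen's inequality gives, for the rule that sets $A=a$,
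$$
\sigma^2_{\pi,O}(P)=\frac14E_P\left\{\frac1{f(a\mid O)}\right\}>\frac14E_P\left\{\frac1{f(a\mid Z)}\right\}=\sigma^2_{\pi,Z}(P).
$$
Again $O\preceq_L Z$ fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
The edges leaving a cut $S$ of finite capacity all have the form $W'\to W''$ with $W\in K\setminus L$. A path of $\HH(Z)$ from $Y$ to $Z$ that avoids $L$ gives a directed path from the source to the sink, which must use one of these edges. So $L\cup\{W:W'\in S,\ W''\notin S\}$ is a screen of $Z$ in $K$, and its cost is $c(L)$ plus the capacity of $S$.

Conversely, let $O\subset K$ screen $Z$. Delete the edges $W'\to W''$ with $W\in O$. The vertices still reachable from the source form a cut of the original network, with capacity at most $c(O)-c(L)$. This proves the first two assertions. The third holds because costs are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
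We first show that, throughout the algorithm,
\begin{equation}\label{eq:invariant}
\begin{gathered}
Z\text{ is an affordable adjustment set},\qquad Z\preceq_L Z_0,\\
\text{and every affordable screen of }Z\text{ contains }F.
\end{gathered}
\end{equation}
In particular $F\subset Z$. These statements hold at the start. A replacement preserves the first two by Proposition \ref{prop:flow}, Lemma \ref{lem:screen}(3) and Proposition \ref{prop:compare}(1). An addition preserves them by Lemma \ref{lem:valid}(3) and \eqref{eq:add}. After either move the new set screens the old one, so by Lemma \ref{lem:screen}(1) each screen of the new set screens the old one. Hence both moves preserve the third statement. Finally, $X$ enters $F$ only when it belongs to every affordable screen of $Z$.

Next we count the steps. Suppose that $Z$ is replaced by a screen $O$ that omits $X\in Z$. Lemma \ref{lem:screen}(3) gives $O\cup R(O)\subset\{Z\cup R(Z)\}\setminus\{X\}$. So each execution of the while loop makes at most $n$ replacements. Suppose that one execution ends with $Z=F=F_0$ and that $X$ is then added. The next execution ends with a set $Z=F\supset F_0$ that screens $F_0\cup\{X\}$. By Lemma \ref{lem:screen}(4), $F_0$ does not screen $F_0\cup\{X\}$, so $F$ has grown. There are therefore at most $n+1$ executions. In total there are at most $n(n+1)$ replacements and $n$ enlargements of $F$, each using one maximum flow. There are also $O(n^2)$ tests of d-separation. Each test, and each construction and solution of a flow problem, takes $O\{(\#V)^3\}$ operations.

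Part 1 follows from \eqref{eq:invariant}. For part 2, let $O$ be an affordable adjustment set with $O\preceq_L O_B$. By Proposition \ref{prop:compare}(2), $O$ screens $O_B$. At termination $F=O_B$, so \eqref{eq:invariant} gives $O_B\subset O$. Proposition \ref{prop:compare}(3) then gives $O\subset Q(O_B)$. Each $X\in O\setminus O_B$ thus lies in $Q(O_B)$ and has $c(O_B)+c(X)\leq B$. Since the algorithm stopped, $Y\dsep X\mid O_B\cup\{A\}$. Composition and \eqref{eq:delete} yield $O_B\preceq_L O$.

For part 3, let $O$ be $B$-optimal. Then $O\preceq_L O_B$, and we have just seen that $O_B\subset O\subset Q(O_B)$ and $O_B\preceq_L O$. In particular $O_B$ is $B$-optimal. Conversely, an affordable $O$ with $O_B\subset O\subset Q(O_B)$ is an adjustment set with $O\preceq_L O_B$, by Lemma \ref{lem:valid}(3) and \eqref{eq:add}. So it is $B$-optimal too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
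We show that a minimal screen $O$ of a minimal adjustment set $M$ is a minimal adjustment set. Let $W\in O\setminus L$. Some path of $\HH(M)=\HH(\emptyset)$ from $Y$ to a vertex $X\in M$ avoids $O\setminus\{W\}$. In particular $X\notin L$. Since $M$ is minimal, $\HH(\emptyset)$ has a path from $A$ to $X$ that meets $M$ only at $X$. The other vertices of this path lie outside $M\cup R(M)$, and hence outside $O$. Together the two paths connect $A$ to $Y$ and avoid $O\setminus\{W\}$. Thus $\core(O)=O$, which means that $O$ is minimal.

Since $O_c$ is minimal, so is $Z$. If $O$ is an affordable minimal adjustment set with $O\preceq_L Z$, then $O$ screens $Z$. By \eqref{eq:invariant} it contains $F=Z$, so $O=Z$. The number of flows was bounded in the preceding proof.
\end{proof}

The proof of Theorem \ref{theo:criterion} uses the fact that a failure to screen has a small witness.

\begin{lemma}\label{lem:witness}
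For an adjustment set $O$, the number $\beta(O)$ is the least cost of an adjustment set that $O$ does not screen.
\end{lemma}

\begin{proof}
If $O$ does not separate $Y$ from $T$ in $\HH(T)$, then it screens no adjustment set containing $T$. So the least cost in question is at most $\beta(O)$.

Conversely, let $Z$ be an adjustment set, and let $\delta$ be a path of $\HH(Z)$ from $Y$ to $Z$ that avoids $O$. For each vertex of $\{O\cap\An(Z)\}\setminus\An(\emptyset)$ choose a descendant in $Z$, and let $T_0$ be the set of chosen vertices. Then $\#T_0\leq t(O)$ and $O\cap\An(Z)\subset\An(T_0)$.

If $\delta$ is a path of $\HH(T_0)$, let $X$ be its last vertex. Otherwise take the vertex $X\in Z$ and the path given by Lemma \ref{lem:reroute}(1) with $T=T_0$. The new vertices of that path lie in $\An(Z)\setminus\An(T_0)$, and hence outside $O$. In both cases $T=T_0\cup\{X\}$ is a subset of $Z$, and $\HH(T)$ has a path from $Y$ to $T$ that avoids $O$. Therefore $\beta(O)\leq\kappa(T)\leq c(Z)$.
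\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:criterion}]
Let $O$ be $B$-optimal. Condition (b) follows from Proposition \ref{prop:compare}(2) and Lemma \ref{lem:witness}. Every adjustment set $Z\subset O$ is affordable, so $O\subset Q(Z)$ by Proposition \ref{prop:compare}(3). By Lemma \ref{lem:valid}(3), $Z$ separates $A$ from $O$ in $\HH(O)$. Hence, on any path of $\HH(O)$ from $A$ to $O$, the first vertex in $O$ belongs to every such $Z$, and so to $\core(O)$. Lemma \ref{lem:valid}(4) gives (a).

Now assume (a) and (b), and let $Z$ be an affordable adjustment set. By Lemma \ref{lem:witness}, $O$ screens $Z$. Choose a minimal screen $Z^*$ of $Z$ with $Z^*\subset O$. It is an adjustment set, so $\core(O)\subset Z^*$. Condition (a), composition and weak union give $A\dsep O\setminus Z^*\mid Z^*$. Thus $O\preceq_L Z^*\preceq_L Z$, by \eqref{eq:add} and Proposition \ref{prop:compare}(1).

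At most $(n+1)^{t(O)+1}$ sets $T$ enter the definition of $\beta(O)$, which gives the running time. The last assertion follows from Theorem \ref{theo:main}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:hard}]
The set $O_B$ can be computed in polynomial time. By Theorem \ref{theo:criterion} and Lemma \ref{lem:witness}, no $B$-optimal set exists if and only if $O_B$ violates (a) or fails to screen some affordable adjustment set. Such a set is a certificate that can be checked in polynomial time. So the existence problem is in coNP.

For the lower bounds we use the multicolored clique problem. Its input is a simple graph $\mathcal{F}$ whose $q$ vertices are partitioned into non-empty classes $V_1,\dots,V_t$, with $t\geq2$. The question is whether $\mathcal{F}$ has a clique with one vertex in each class. This problem is NP-complete, and under the Exponential Time Hypothesis it cannot be solved in time $g(t)q^{o(t)}$ for any computable $g$; see \cite{chen} and Chapters 13 and 14 of \cite{cygan}. We use the standard device of detecting a clique by counting the edges incident to a vertex set.

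Let $\G$ have the edges $A\to Y$ and $U_0\to Y$, together with
\begin{align*}
&U_{i-1}\to C_i\leftarrow U_i&&\text{for }i=1,\dots,t,\\
&C_i\to D_x&&\text{for }i=1,\dots,t\text{ and }x\in V_i,\\
&I_e\to A,\quad I_e\to D_x,\quad I_e\to D_y&&\text{for each edge }e=\{x,y\}\text{ of }\mathcal{F}.
\end{align*}
Take $L=\emptyset$, $N=V$, $B=tq$ and
$$
c(C_i)=q,\quad c(D_x)=q-\deg(x),\quad c(I_e)=1,\quad c(U_t)=\binom t2,\quad c(U_i)=B+1\text{ for }i<t .
$$

Let $O=\{C_1,\dots,C_t\}$. The empty set is an adjustment set and $O\subset Q(\emptyset)$. So $O$ is an adjustment set that satisfies (a), with $c(O)=B$ and $t(O)=t$. The paths $Y,U_0,\dots,U_{i-1},C_i$ of $\HH(O)$ show that $O$ is its own only affordable screen. By Proposition \ref{prop:compare}(2), no other set can be $B$-optimal. By Theorem \ref{theo:criterion} and Lemma \ref{lem:witness}, $O$ is $B$-optimal if and only if it screens every affordable adjustment set. We show that this fails exactly when $\mathcal{F}$ has a multicolored clique. Since $\#V=O(q^2)$, both lower bounds will follow.

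Suppose that $O$ does not screen the affordable adjustment set $Z$. A path of $\HH(Z)$ from $Y$ that avoids $O$ can only follow $Y,U_0,U_1,\dots$, and $U_i\notin Z$ for $i<t$. So $U_t\in Z$ and every $C_i$ is in $\An(Z)$. For each $i$ with $C_i\notin Z$, choose $x\in V_i$ with $D_x\in Z$. Let $S$ be the set of chosen vertices, and let $e(S)$ be the number of edges of $\mathcal{F}$ inside $S$. If $x\in S\cap V_i$ and $x\in e$, then $Y,U_0,\dots,U_{i-1},C_i,I_e,A$ is a path of $\HH(Z)$, which forces $I_e\in Z$. Hence
$$
B\geq c(Z)\geq\binom t2+(t-\#S)q+\sum_{x\in S}\{q-\deg(x)\}+\sum_{x\in S}\deg(x)-e(S)=B+\binom t2-e(S).
$$
Since $S$ has at most one vertex in each class, it is a multicolored clique.

Conversely, let $S$ be a multicolored clique, and put $Z=\{U_t\}\cup\{D_x:x\in S\}\cup\{I_e:e\cap S\neq\emptyset\}$. The same count gives $c(Z)=B$. In $\HH(Z)$ the neighbors of $A$ are the $I_e$, and a vertex $I_e\notin Z$ is adjacent only to $A$ and to other vertices $I_{e'}$. So $Z$ is an adjustment set. The path $Y,U_0,\dots,U_t$ shows that $O$ does not screen it.
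\end{proof}

Two more lemmas are needed for Theorem \ref{theo:all}.

\begin{lemma}\label{lem:optimal}
Suppose that a $B$-optimal set exists, and let $O=O_B$.
\begin{enumerate}
\item $O$ screens every adjustment set of cost at most $c(O)$.
\item No proper subset of $O$ screens $O$.
\item $O\subset Q(M)$ for every minimal adjustment set $M$ with $c(M)\leq c(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Proposition \ref{prop:compare}(2), and part 2 from \eqref{eq:invariant} with $Z=F=O$.

For part 3, use part 1 to choose a minimal screen $M'$ of $M$ with $M'\subset O$. By Lemma \ref{lem:screen}(3), it is an adjustment set contained in $M\cup R(M)$, so $\HH(M')=\HH(M)=\HH(\emptyset)$. Since $O\preceq_L M'$, Proposition \ref{prop:compare}(3) and Lemma \ref{lem:valid}(3) show that $M'$ separates $A$ from $O$ in $\HH(O)$.

Suppose that a path of $\HH(O)$ from $A$ to $O$ avoids $M$, and let $W$ be its first vertex in $M'$. By Lemma \ref{lem:reroute}(2), the segment from $A$ to $W$ lies in $\HH(M')=\HH(M)$. But $W\in M'\setminus M\subset R(M)$, so $A\in R(M)$, which is impossible. Therefore $M$ separates $A$ from $O\cup M$ in $\HH(O)=\HH(O\cup M)$. Now apply Lemma \ref{lem:valid}(4).
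\end{proof}

The second lemma is an exchange argument. It shows that the colliders opened by an optimal set cannot reconnect the outcome to a set returned by \textsc{Reduce}. This allows all such sets to be merged into the single set $U$.

\begin{lemma}\label{lem:exchange}
Let $O$ be as in Lemma \ref{lem:optimal}. Suppose that $O\subset K$ and that \textnormal{\textsc{Reduce}} is called on an adjustment set $S$ screened by $O$. Then the call returns a set $S^*$ such that $c(S^*)\leq c(O)$ and $O$ screens $O\cup S^*$. After the call, $O\subset K$ still holds.
\end{lemma}

\begin{proof}
Consider a pass that starts with $O\subset K$. Since $O$ screens $S$, the set $S^*$ exists. It is an adjustment set by Lemma \ref{lem:screen}(3), and $c(M)\leq c(S^*)\leq c(O)$. By Lemma \ref{lem:optimal}(3), $O\subset K$ holds after the update. Every pass that is not the last shrinks $K$, so the call returns.

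Let $S^*$ and $M$ be the sets of the last pass. By Lemma \ref{lem:optimal}(1), $O$ contains a minimal screen $O'$ of $S^*$. This set screens $S$ and is contained in $K$, so $c(S^*)\leq c(O')$. Put
$$
Z'=S^*\cup(O\setminus O').
$$
Then $c(Z')\leq c(O)$. Also $M\subset Z'\subset K\subset Q(M)$, so $Z'$ is an adjustment set by Lemma \ref{lem:valid}(3). Hence $O$ screens $Z'$. Since $O'\subset\An(S^*)$ by Lemma \ref{lem:screen}(3), we have $\HH(Z')=\HH(O\cup S^*)$. So $O$ separates $Y$ from $S^*$ in $\HH(O\cup S^*)$. That is, $O$ screens $O\cup S^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:all}]
We first check that the algorithm is well defined. The set $K$ always contains $L$. When \textsc{Reduce} is called on an adjustment set, each $S^*$ is a minimal screen of it and hence an adjustment set. So it suffices to show, by induction, that each argument of \textsc{Reduce} is an adjustment set. This is true of $O_c$. Let $M_0$ be the last set $M$ of the first call. From then on $K\subset Q(M_0)$, so $M_0\subset U\subset Q(M_0)$, and $U$ is an adjustment set by Lemma \ref{lem:valid}(3). A candidate of type (i) is a minimal screen of $Z$. A candidate of type (ii) lies between $M$ and $Q(M)$, where $M$ is the last set used in computing $Z$. So all candidates are adjustment sets.

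Next we bound the length of the list. Let $Z=\textsc{Reduce}(U)$ be a listed set and let $C$ be the candidate chosen after it. We claim that
\begin{equation}\label{eq:progress}
Z\text{ does not screen }C.
\end{equation}
For type (ii) this is Lemma \ref{lem:screen}(4). For type (i), $C$ screens $Z$. If $Z$ also screened $C$, then by Lemma \ref{lem:screen}(2) the proper subset $Z\cap C$ of $Z$ would screen $Z$, and hence $U$. This is impossible because $Z$ is a minimal screen of $U$.

Let $C^*=\textsc{Reduce}(C)$. If $C^*\subset U$, then $Z$ screens $U$, $U$ screens $C^*$ and $C^*$ screens $C$, contrary to \eqref{eq:progress}. So $U$ grows between consecutive listed sets, and at most $n+1$ sets are listed. Each round uses at most $n$ flows for the candidates and two for the last passes of \textsc{Reduce}. Every other pass shrinks $K$, so there are at most $n$ of them in total. This gives $O(n^2)$ flows.

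Now suppose that a $B$-optimal set exists, and let $O=O_B$. We show that, as long as $O$ has not been listed, the algorithm does not halt and each round starts with
\begin{equation}\label{eq:round}
O\subset K,\qquad O\text{ screens }C,\qquad O\text{ screens }O\cup U .
\end{equation}
In the first round this follows from Lemma \ref{lem:optimal}(1). Assume \eqref{eq:round} at the start of a round. By Lemma \ref{lem:exchange}, $\textsc{Reduce}(C)$ returns a set $C^*$ such that $O$ screens $O\cup C^*$, and $O\subset K$ is preserved. By Lemma \ref{lem:screen}(4) and composition, $O$ screens $O\cup U\cup C^*$. So the third statement in \eqref{eq:round} holds for the updated $U$, and in particular $O$ screens $U$. By Lemma \ref{lem:exchange} again, $\textsc{Reduce}(U)$ returns a set $Z$ screened by $O$, and still $O\subset K$.

Suppose that $Z\neq O$. If some $X\in Z$ is not in $O$, then $O$ is a screen of $Z$ in $K\setminus\{X\}$, so some candidate of type (i) costs at most $c(O)$. Otherwise $Z$ is a proper subset of $O$, and it does not screen $O$ by Lemma \ref{lem:optimal}(2). By Lemma \ref{lem:screen}(4) and composition, $Y\ndsep X\mid Z\cup\{A\}$ for some $X\in O\setminus Z$. Then $Z\cup\{X\}$ is a candidate of type (ii) that costs at most $c(O)$. In either case the new $C$ exists and $c(C)\leq c(O)$. By Lemma \ref{lem:optimal}(1), $O$ screens $C$, so \eqref{eq:round} holds in the next round.

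The algorithm does halt, so $O$ is listed. Finally, let $\widetilde Z$ be a set listed after $O$, and let $C$ be the candidate chosen immediately after $O$. The set $\widetilde Z$ screens a value of $U$ that contains $\textsc{Reduce}(C)$, so it screens $C$. By \eqref{eq:progress} with $Z=O$ and Lemma \ref{lem:screen}(1), $O$ does not screen $\widetilde Z$. Since $O$ is $B$-optimal, Proposition \ref{prop:compare}(2) gives $c(\widetilde Z)>B$. Hence $O$ is the last affordable set on the list.
\end{proof}

\end{document}
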